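# A Trichotomy for Frequent Query Discovery over Mode Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems such as WARMR and FARMER search for frequent first order queries in a language given by mode declarations. We determine for which kinds of declarations these queries can be listed efficiently, one from each class under θ-subsumption equivalence. We fix a *scheme*, a finite set of typed, function-free mode shapes. The predicates with these shapes, a unary limit on the use of each mode, and a database of facts form the input. Every mode has an input parameter, constants occur only at positions reserved for them, and repetition of atoms may be forbidden for shapes with a single mode.

Four syntactic conditions divide all schemes into three classes. In the first, the problem is solvable in incremental polynomial time. In the second, it is solvable in incremental quasi-polynomial time, but not in output-polynomial time unless FPT = W[1]. In the third, it is solvable in output-polynomial time if and only if P = NP. We also determine for which schemes the equivalence test is NP-complete, and find that the boundary is different.

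## 1 Introduction

The APRIORI algorithm [Agrawal *et al.*, 1996] runs in time polynomial in the size of the database and the number of frequent item sets. WARMR [Dehaspe and De Raedt, 1997] replaces item sets by first order queries and loses this guarantee. Nijssen and Kok [2001] attributed much of its cost to the test for equivalence under θ-subsumption. Their algorithm FARMER omits the test. They proved that no equivalent queries arise if the bias is *redundancy restricted*: it has no functions, each predicate has one pattern of inputs and outputs, and no atom is repeated with the same inputs. They left open how far these restrictions, in particular the ban on repetition, can be relaxed.

Behind this lies a more basic question: for which mode declarations can *any* algorithm offer the guarantee of APRIORI? We answer it for every fixed finite set of function-free mode shapes, with the predicates and their usage limits as part of the input. As in most biases, every mode must have an input and constants must have their own positions. Repetition can be switched off separately for each shape with a single mode. Under the usual complexity assumptions, the picture is as follows.

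- Without joins, and without predicates that can be traversed in two directions, the guarantee holds even if repetition is allowed.
- Some joins lead to quasi-polynomial complexity. The queries have unbounded treewidth, but a query that is costly to count has many inequivalent subqueries, which pay for most of the cost.
- All other schemes are intractable. They include a redundancy restricted bias with one predicate, where no subsumption test is needed. They also include a language of tree queries, where both counting and subsumption take polynomial time.

The closest earlier result is that of Dries and Nijssen [2012], who list frequent rooted trees under homomorphism in incremental polynomial time. Our candidate generation extends their idea of splitting a tree at its first branching node. Ramon *et al.* [2011] enumerate tree-like queries with polynomial delay, but without a frequency constraint. Goethals and Van den Bussche [2002] asked for classes of queries whose candidates can be generated efficiently up to equivalence, and suggested trees, acyclic queries and queries of bounded width. Corollary 5.1 shows that for connected queries with a size bound, none of these restrictions alone permits output-polynomial mining unless P = NP. Complexity results for mining under subgraph isomorphism are given in [Horváth and Ramon, 2010; Kimelfeld and Kolaitis, 2013]. We know of no earlier classification of this listing problem by mode declarations.

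Section 2 fixes the notions taken from WARMR and FARMER, and Section 3 states the classification. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 lists some remaining questions.

## 2 WARMR and FARMER

Variables are typed, and there is one *key variable* $X$, of type $K$. A *shape* consists of a list of argument types and a nonempty set of *modes*. A mode marks every position as an input ($+$) or an output ($-$), and has at least one input. Each shape is declared either *repeatable* or *exclusive*. An exclusive shape must have a single mode, so that the inputs of an atom are determined by the atom itself.

A *bias* is a finite set of predicates, each with a shape, together with a *limit* for each mode of each predicate. Limits are nonnegative integers written in unary. A position may be reserved for constants in all modes of a predicate, and we absorb such constants into the name. Thus $b(+,juice,-)$ and $b(+,ananas,-)$ are two predicates of one shape.

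A *derivation* is a list of distinct atoms, each with a mode, such that:

- every input is $X$ or an output of an earlier atom, and has the right type;
- the outputs are new and distinct variables;
- no mode of a predicate is used more often than its limit;
- no two atoms of an exclusive predicate have the same inputs.

A *query* is the set of atoms of a derivation. An atom *introduces* its outputs, and its *children* are the atoms that take one of them as input. A subset that is closed under ancestors is again a query, called a *subquery*. Every query is connected to $X$. In WARMR all shapes are repeatable, and in a redundancy restricted bias all are exclusive.

We write $Q \succeq Q'$ if $Q\theta \subseteq Q'$ for a substitution $\theta$ that fixes $X$. If $Q=Q'$, then $\theta$ is an *endomorphism*. Two queries are *equivalent* if each subsumes the other. A query is *reduced* if it has no equivalent proper subset. Equivalent reduced queries differ only by a renaming. Every query has an endomorphism onto a reduced subset that is the identity on that subset [Plotkin, 1970; Chandra and Merlin, 1977].

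A database consists of ground facts and a set of key values. A query is *frequent* if, for at least $t$ key values, it can be mapped into the facts with $X$ sent to that value. The threshold $t$ lies between 1 and the number of keys.

Let $n$ be the size of the input. Every query has at most $n$ atoms. A listing algorithm has *incremental time* $g(n,N)$ if, after $N$ outputs, it produces the next output or stops within $g(n,N)$ steps. In bounds on *total time*, $N$ is the number of all outputs. An algorithm is *output-polynomial* if its total time is polynomial in $n+N$ [Johnson *et al.*, 1988].

## 3 Schemes

**Definition 3.1** *A* scheme *is a finite set $S$ of shapes. The problem* MINE$(S)$ *is the following: given a bias with shapes from $S$, a database and a threshold, list exactly one query from each equivalence class of frequent queries of the bias.*

The scheme is fixed, and hidden constants may depend on it. We discard shapes that occur in no query of any bias. There is then a *base query* $Q_0$ of constant size that has a variable of every type of $S$ and uses no predicate twice.

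Draw an arc from mode $\mu$ to mode $\nu$ if an output type of $\mu$ is an input type of $\nu$. A mode is *recursive* if it lies on a directed cycle, which may be a loop. It is *plural* if it can be reached from a mode of a repeatable shape, possibly by an empty path. A type is *produced* if it is an output type of some mode. It is *recursive* or *plural* if it is an output type of a recursive or plural mode, respectively.

**Definition 3.2** *We consider four conditions on a scheme. In each, the two positions are different, but their types may be equal.*

- **(J)** *Some mode has two inputs of produced type.*
- **(RJ)** *Some recursive mode has two inputs of recursive type.*
- **(PJ)** *Some mode has two inputs of plural type.*
- **(TW)** *Some shape has two positions of plural type, one an input of one mode and the other an input of another mode.*

The names stand for join, recursive join, plural join and two-way predicate. Both (RJ) and (PJ) imply (J). All four conditions can be checked by graph search.

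**Theorem 3.1** *Every scheme $S$ falls in exactly one of the following cases.*

1. *None of the conditions holds. Then* MINE$(S)$ *is solvable in incremental polynomial time.*
2. *Only* (J) *holds. Then* MINE$(S)$ *is solvable in incremental time $2^{O(\log^2(n+N))}$. It has no output-polynomial algorithm unless* FPT = W[1]. *For $0<\varepsilon<1$ it has no algorithm with total time $2^{O(\log^{2-\varepsilon}(n+N))}$, unless 3-SAT with $s$ clauses is solvable in time $2^{O(s^{1-\delta})}$ for some $\delta>0$.*
3. *At least one of* (RJ), (PJ) *and* (TW) *holds. Then* MINE$(S)$ *has an output-polynomial algorithm if and only if* P = NP. *Its total time cannot be quasi-polynomial in $n+N$ unless all of* NP *is solvable in quasi-polynomial time.*

**Theorem 3.2** *Equivalence of two queries of a given bias over $S$ is* NP-*complete if* (PJ) *holds, and decidable in polynomial time otherwise.*

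The table gives examples, with repeatable shapes marked by a star. The first two rows are shapes from the examples of Nijssen and Kok [2001].

| Scheme | Mining | Equivalence |
|---|---|---|
| $b(+K,-B)^*,\ t(+B)$ | case 1 | polynomial |
| $b(+K,-B),\ s(+K,+B,+B)$ | case 2 | polynomial |
| $g(+K,-K),\ b(+K,-B)^*,\ r(+K,+B)$ | case 2 | polynomial |
| $b(+K,-B)^*,\ s(+K,+B,+B)$ | case 3 | NP-complete |
| $f(+K,+K,-K)$ | case 3 | polynomial |
| $e(+K,-K)^*,\ e(-K,+K)^*$ (one shape) | case 3 | polynomial |

## 4 The algorithm

We repeatedly use the following fact. Suppose that values are fixed for some variables, and that in a derivation each atom has at most one input position holding an unfixed variable. Then the incidence graph of atoms and unfixed variables is a forest. Working inwards from its leaves, one decides in polynomial time whether the values extend to a map into a given set of facts or atoms [Yannakakis, 1981]. We call this *forest evaluation*.

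### 4.1 Subsumption

An atom is *firm* if its shape is exclusive and its mode is not plural. The firm atoms of a query form its *frame*. Their outputs and $X$ are the *frame variables*.

All inputs of a firm atom have non-plural type, and all outputs of a non-firm atom have plural type. Hence every variable of non-plural type is a frame variable, and the frame is a subquery.

We give *names* to the frame variables. The name of $X$ is $X$. If a firm $p$-atom has inputs named $t_1,\dots,t_r$, its output at position $j$ is named $p_j(t_1,\dots,t_r)$. The next lemma is essentially the reason why FARMER needs no subsumption test.

**Lemma 4.1** *Distinct frame variables of a query have distinct names. A substitution witnessing $Q\succeq Q'$ sends each frame variable of $Q$ to the frame variable of $Q'$ with the same name.*

**Proof** Use induction along a derivation. A firm atom is determined by its predicate and its inputs. Its image has the same predicate and, by induction, inputs with the same names. □

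The induction also matches the frame variables of two queries in polynomial time, without writing out the names. If (PJ) fails, every atom has at most one input position holding a variable outside the frame. Forest evaluation then decides $Q\succeq Q'$, which proves the polynomial half of Theorem 3.2. Testing $Q\succeq Q\setminus\{A\}$ for each atom $A$ in the same way decides whether $Q$ is reduced.

### 4.2 Search

In the rest of this section, (PJ) and (TW) fail. A predicate then has at most one position of plural type that is an input in some mode. We call this position its *link*. Firm atoms have no link.

Suppose a position is an input in one mode and an output in another. Its shape is repeatable, so it has plural type and is the link. A predicate therefore has either one mode, or two modes that differ only at the link.

A position that is an output in all modes is a *pure output*. A variable introduced at a link is *loose*. Every other variable except $X$ occurs at exactly one pure output, while $X$ and the loose variables occur at none.

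The incidence graph of the non-firm atoms and the non-frame variables is a forest, whose components we call the *trees* of the query. In a derivation, the first atom of a tree has only frame variables as inputs, and each later atom is attached to the tree by its link. So a tree has at most one loose variable, introduced by its first atom.

**Lemma 4.2** *One can decide in polynomial time whether a set of atoms is a query of the bias. Every query has an equivalent reduced subset that is a query of the bias.*

**Proof** The loose variables can be read off from the set. The modes are forced, except that for each loose variable $x$ we must choose an atom to introduce it. This atom must have link $x$ and a predicate with two modes. Its inputs are then frame variables, so it can be placed directly after the frame. Hence the choice affects only the limits, and the other requirements on a derivation are checked directly. The limits give a lower and an upper bound on the number of loose variables assigned to each predicate. This is a bipartite flow problem.

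Now let $\theta$ map $Q$ onto a reduced subset $C$ and be the identity on $C$. Let $v\neq X$ be a variable of $C$, introduced in $Q$ by the atom $A$. The atom $A\theta\in C$ has $v$ at the same position. If this position is a pure output, then $A\theta=A$. If it is the link, let $A\theta$ introduce $v$ instead of $A$, which changes none of the mode counts. After these changes $C$ is a subquery. □

#### Candidate generation algorithm

Given a list $L$ of queries, a *candidate* is one of the following:

1. a member of $L$ with one more atom;
2. the union of renamed copies of two members of $L$ that have the same frame, and that otherwise share just one path of their forests, together with the arguments of the atoms on it. The path may be empty or a single variable.

Arities are bounded, and a path in a forest is determined by its ends. So there are at most $|L|^2n^{O(1)}$ candidates, and they can be generated within that time.

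```
Search
output the empty query;  L := {empty query}
for m := 1 to the sum of the limits do
  C := the candidates of L that have m atoms
  for all Q in C do
    if Q is a reduced query of the bias
       and no member of L is equivalent to Q
       and Q is frequent then
      output Q;  add Q to L
```

#### Candidate generation discussion

Removing an atom from a reduced query can make a whole branch redundant, which is why candidates of the second kind are included. We show that the two kinds suffice.

**Theorem 4.1** *If* (PJ) *and* (TW) *fail, then after round $m$ the list $L$ contains exactly one copy of each frequent reduced query with at most $m$ atoms.*

**Proof** Subsets of frequent queries are frequent. By induction it suffices to show that every nonempty reduced query $Q$ is a candidate formed from smaller reduced queries. We start with two observations.

(a) *If $Q=Q_1\cup Q_2$ and every endomorphism of $Q_1$ fixes the variables shared with $Q_2$, then $Q_1$ is reduced.* Otherwise some endomorphism of $Q_1$ identifies two atoms. Extended by the identity, it maps $Q$ onto a proper subset.

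(b) *In a query with one tree, every endomorphism fixes the loose variable if there is one, and the first atom of the tree otherwise.* For non-firm atoms $A$ and $B$, say that $B$ *follows* $A$ if the link variable of $B$ is a pure output of $A$. This relation is acyclic and is preserved by endomorphisms. A longest sequence of atoms following each other is mapped to another longest sequence. Both start with an atom that follows nothing. If $x$ is loose, such atoms are exactly those with link $x$. If there is no loose variable, the first atom is the only one. This proves (b).

If $Q$ has no tree, remove the last atom of a derivation. The remainder is reduced by Lemma 4.1.

If $Q$ has several trees, divide them into two nonempty groups and add the frame to each. Both parts are subqueries, and they are reduced by Lemma 4.1 and (a).

Now let $Q$ have one tree, with first atom $A_1$. Suppose first that $A_1$ introduces a loose variable $x$, and that another atom $B$ with link $x$ has the same predicate. Cut the tree at $x$ into two parts, one containing $A_1$ and the other $B$, and add the frame to each. Both parts are queries within the limits, since $B$ can introduce $x$ in the second. They are reduced by (a) and (b).

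In the remaining situation, (b) shows that $A_1$ is fixed by every endomorphism of every subquery containing it. Let $A_1,\dots,A_s$ be the longest sequence in which each $A_r$ with $r>1$ is the only child of $A_{r-1}$.

An endomorphism of a subquery containing $A_r$ that fixes $A_{r-1}$ also fixes $A_r$. Indeed, the image of $A_r$ has the same predicate and the same link variable. The only other atom that can have this link variable is $A_1$, when $r=2$ and the variable is loose. In that case its predicate is different by assumption.

If $A_s$ has no children, then $Q\setminus\{A_s\}$ is a subquery whose only endomorphism is the identity. So $Q$ is a candidate of the first kind. Otherwise $A_s$ has at least two children. Divide them, with their descendants, into two nonempty groups, and add the frame and $A_1,\dots,A_s$ to each. These subqueries are reduced by (a), and $Q$ is a candidate of the second kind. □

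By Lemma 4.2, the algorithm therefore solves MINE$(S)$. Apart from the frequency test, it runs in incremental polynomial time.

#### Counting

Call a shape recursive if one of its modes is recursive. Let $Z(Q)$ consist of $X$ and all variables of non-plural type that occur in an atom of non-recursive shape. We use $Z(Q)$ as a cycle cutset [Dechter, 1990].

**Theorem 4.2** *Suppose that* (RJ), (PJ) *and* (TW) *fail, and fix a derivation of a query $Q$.*

1. *Each atom has at most one input position holding a variable outside $Z(Q)$.*
2. *If the subqueries of $Q$ fall into at most $N$ equivalence classes, then $|Z(Q)|=O(1+\log N)$.*

**Proof** (1) For an atom of non-recursive shape, only the link can be such a position.

Let the shape of an atom $A$ have a recursive mode $\mu$, and let $i$ be the input through which a cycle enters $\mu$. Its type is recursive. If $A$ is not firm, all modes on the cycle are plural, so $i$ is the link. Whether or not $A$ is firm, any other input position of $A$ thus has non-plural type and is an input of $\mu$. Its type is not recursive, because (RJ) fails. The variable at this position is therefore $X$ or an output of a firm atom of non-recursive shape, and it lies in $Z(Q)$.

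(2) The *label* of an atom consists of its predicate and the names of its arguments of non-plural type. By Lemma 4.1, equivalent queries have the same set of labels.

Fix a non-recursive shape and one of its modes $\mu$. Let $Y_\mu$ be the set of labels of the atoms derived by $\mu$. If the shape has two modes and the link is an input of $\mu$, remove from $Y_\mu$ the labels of the atoms derived by the other mode. The sets $Y_\mu$ still cover all labels of this shape.

For $Y\subseteq Y_\mu$, choose one $\mu$-atom for each label in $Y$ and add all ancestors. This gives a subquery $Q_Y$. No added ancestor has mode $\mu$, as $\mu$ is not recursive. If an ancestor has the other mode of the same shape, then the link is an input of $\mu$, since otherwise all ancestors are firm. The label of that ancestor has then been removed from $Y_\mu$.

So the labels of $Q_Y$ meet $Y_\mu$ exactly in $Y$. The queries $Q_Y$ are pairwise inequivalent, and $|Y_\mu|\le\log_2N$. The number of modes in $S$ and the arities are constant, and the bound follows. □

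**Corollary 4.1** *The upper bounds in cases 1 and 2 of Theorem 3.1 hold.*

**Proof** A variable whose type is not produced must be $X$. In case 1, forest evaluation therefore applies as soon as $X$ is given a value.

In case 2, let $Q=Q_1\cup Q_2$ be a candidate in round $m$, where each $Q_i$ is a single atom or a copy of a query listed in an earlier round. Let $N$ be the number of outputs so far. By Lemma 4.2 and Theorem 4.1, every subquery of a listed $Q_i$ is equivalent to one of these outputs. Hence $Z(Q)=Z(Q_1)\cup Z(Q_2)$ has $O(1+\log N)$ elements. We try all $n^{O(1+\log N)}$ assignments to $Z(Q)$ and apply forest evaluation to each. At most $N^2n^{O(1)}$ candidates are examined between two outputs. □

## 5 Hardness results

If P = NP, every scheme has an incremental polynomial algorithm. Finding a frequent query that is inequivalent to all listed ones is a search problem in the polynomial hierarchy.

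For the lower bounds in case 3 we use a standard argument [Lawler *et al.*, 1980]. We translate an NP-complete problem into instances of MINE$(S)$ such that the answer can be read from the output, and the output has polynomial size whenever the answer is no. We run the listing algorithm for the time it may take on an output of that size, and answer yes if it has not stopped. A polynomial or quasi-polynomial total time then gives the same kind of bound for NP.

### 5.1 Joins and recursive joins

Take a derivation of a query $Q$ in which no repeatable predicate occurs twice. Use its mode counts as the limits. Give the variables pairwise disjoint domains, with one value for $X$, and give each atom a relation over the domains of its arguments. This is a constraint satisfaction problem. Let the tuples of these relations be the facts, let the value of $X$ be the only key, and let $t=1$.

**Lemma 5.1** *In this instance every frequent query is a renamed subquery of $Q$. A query with $|Q|$ atoms is listed if and only if the constraints are satisfiable.*

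**Proof** Let $Q'$ be a query of the bias with $Q'\theta\subseteq Q$ and $X\theta=X$. Each predicate has only one mode with a positive limit, so $\theta$ preserves modes.

By induction along a derivation of $Q'$, the substitution is injective on atoms and variables. Two atoms with the same image would have the same predicate and, by induction, the same inputs. This is excluded by exclusiveness or by a limit of one. Outputs of different atoms go to outputs of different atoms, and so remain distinct.

The image is closed under ancestors, so $Q'$ is a renamed subquery. Taking $Q'=Q$ also shows that $Q$ is reduced.

A frequent query has such a $\theta$: replace each value by the variable whose domain contains it. Finally, $Q$ maps into the facts exactly when the constraints are satisfiable. Indeed, the induction above shows that an endomorphism of $Q$ fixes each atom in turn, so every variable receives a value from its own domain. □

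Below, unspecified domains have one element, unspecified relations are full, and unspecified inputs come from $Q_0$. Disjoint copies of the domains are understood.

**Theorem 5.1** *If* (J) *holds, so do the lower bounds in case 2 of Theorem 3.1.*

**Proof** Let $\mu$ have inputs $i$ and $j$ of produced type. Consider a problem with $q$ binary constraints, a bipartite constraint graph without isolated vertices, and domain size $d$.

Start from $Q_0$. For each variable on the left add an atom that introduces a variable of the type of $i$. Do the same on the right with the type of $j$. For each constraint add a $\mu$-atom with its two variables at $i$ and $j$. All these atoms have new predicates. Lemma 5.1 gives an instance with
$$n\le (qd)^{O(1)},\qquad N\le 2^{O(q)},$$
whose output reveals whether the constraints are satisfiable.

The existence of a $k$-clique is such a problem with $q=k^2$: require $u_a=v_a$ for all $a$, and $u_a$ adjacent to $v_b$ for $a\ne b$. An output-polynomial algorithm would thus give FPT = W[1].

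For the second bound, 3-SAT with $s$ clauses reduces to 3-colouring a graph of bounded degree with $O(s)$ vertices [Garey *et al.*, 1976]. We use the embedding of Marx [2010] in the form of Karthik *et al.* [2024, Theorems 3.1 and 4.1]. For even $k\geq 6$, it turns this colouring problem into an equivalent binary constraint problem on a bipartite 3-regular graph with at most $k$ vertices. The domain size is $d=3^{O((1+s/k)\log k)}$, and the construction takes time polynomial in $s$, $k$ and $d$.

With $k=\Theta(\sqrt s)$ we obtain $\log(n+N)=O(\sqrt s\log s)$. Total time $2^{O(\log^{2-\varepsilon}(n+N))}$ would then solve 3-SAT in time $2^{O(s^{1-\varepsilon/3})}$. □

**Theorem 5.2** *If* (RJ) *holds, so do the lower bounds in case 3 of Theorem 3.1.*

**Proof** Let $\mu$ witness (RJ). A cycle enters $\mu$ through some input $i$, and $\mu$ has another input $j$ whose type is an output type of a recursive mode $\nu$. Given a graph to be 3-coloured, we add two chains of atoms with new predicates to $Q_0$. Within a chain, each atom after the first takes one input from its predecessor.

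The first chain goes round a cycle through $\nu$ once for each vertex $v$. The corresponding $\nu$-atom introduces a variable $y_v$ of the type of $j$, whose domain is the three colours.

The second chain goes round the cycle through $\mu$, starting at $\mu$, twice for each edge $uv$. The variables connecting its atoms range over the three colours. The first $\mu$-atom for the edge has $y_u$ at position $j$ and passes on its colour. The following atoms copy this colour. The second $\mu$-atom has $y_v$ at position $j$ and requires different colours at $i$ and $j$.

The constraints are satisfiable exactly when the graph is 3-colourable. A subquery consists of a subset of $Q_0$ and a prefix of each chain. By Lemma 5.1, the output has polynomial size and reveals the answer. □

For the exclusive shape $f(+K,+K,-K)$, one predicate is enough. Number the vertices from 1 and let $y_0=z_0=X$. The two chains consist of atoms $f(y_{v-1},X,y_v)$ and $f(z_{r-1},y_u,z_r)$. No two have the same inputs, so Lemma 5.1 applies.

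### 5.2 Layered graphs

The remaining cases are hard for a different reason. Exponentially many frequent queries can collapse into a few classes, while one further class is hard to find.

A *layered graph* has vertices on levels $0,\dots,4$ and edges between consecutive levels. Homomorphisms preserve edges and levels. The graph is *spanning* if some path joins level 0 to level 4.

For oriented paths, the homomorphism order is known to be very simple up to height three and rich from height four [Nešetřil and Zhu, 1996]. We need the following two forms of this contrast.

**Lemma 5.2** *The non-spanning layered graphs with at most $k$ edges fall into $O(k^2)$ classes under homomorphic equivalence.*

**Proof** A component occupies an interval of at most four levels. We show that it maps onto a shortest path $v_0,\dots,v_d$ from its lowest level to its highest level. With at most three levels, this path has one vertex on each level and the claim is clear.

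Let the levels be $l,\dots,l+3$. The inner vertices of the path alternate between levels $l+1$ and $l+2$. Let $\delta(u)$ be the distance from $u$ to level $l$. Map

- level $l$ to $v_0$ and level $l+3$ to $v_d$;
- a vertex $u$ on level $l+1$ to $v_{\min(\delta(u),\,d-2)}$;
- a vertex $u$ on level $l+2$ to $v_{\min(\delta(u),\,d-1)}$.

Parity shows that levels are preserved. Neighbours of level $l$ have $\delta=1$, and neighbours of level $l+3$ have $\delta\ge d-1$. Along a middle edge the values of $\delta$ differ by one, and so do the truncated values. The map is therefore a homomorphism.

Of two such paths on the same four levels, the longer folds onto the shorter. So the class of a graph is determined by the intervals that occur and by the least $d$ for each of the two intervals of four levels. □

For a word $w=w_1\cdots w_r$ over the alphabet $\{1,3\}$, let $P(w)$ be the path with level sequence
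$$0,\,1,\,2,\,w_1,\,2,\,w_2,\,2,\,\dots,\,w_r,\,2,\,3,\,4 .$$
Every spanning graph contains some $P(w)$, namely a shortest path from level 0 to level 4. Obtain the tree $T(w)$ from $P(w)$ by giving each vertex on level 2 two new leaves, on levels 1 and 3.

**Lemma 5.3** *$P(w)$ has a homomorphism to $T(u)$ if and only if $u$ is a subsequence of $w$.*

**Proof** Let $z_0,\dots,z_{|u|}$ be the vertices of $T(u)$ on level 2, in order. The first and last vertices of $P(w)$ on level 2 must go to $z_0$ and $z_{|u|}$. Each letter of $w$ changes the index by at most one, and it can move from $z_{a-1}$ to $z_a$ only if it equals $u_a$. The first arrivals at $z_1,z_2,\dots$ thus exhibit $u$ as a subsequence. Conversely, advance on the letters of such a subsequence, and use the new leaves to stay in place on the other letters. □

We reduce from the following problem, which is NP-complete [Räihä and Ukkonen, 1981]. Given words $u^1,\dots,u^t$ over two letters and a number $\ell$, is there a common supersequence of length at most $\ell$? We may assume that $\ell$ is at most the total length of the words.

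**Corollary 5.1** *Let $\mathcal C$ be any class of constant-free conjunctive queries over one binary predicate that are connected to $X$. Suppose that $\mathcal C$ contains all arbitrarily oriented paths starting at $X$. Given a database, a threshold and $k$ in unary, the frequent queries of $\mathcal C$ with at most $k$ atoms cannot be listed up to equivalence in output-polynomial time unless* P = NP. *This holds even if the database is an oriented forest.*

**Proof** Take disjoint copies of the trees $T(u^a)$ and direct all edges upwards. In each copy, delete the vertex on level 0 and make its neighbour a key. Let the threshold be $t$, and let $k=2\ell+3$.

A frequent connected query has uniquely determined levels in $\{1,\dots,4\}$, with $X$ on level 1. Add a neighbour of $X$ on level 0. Substitutions fixing $X$ then become exactly the homomorphisms of layered graphs.

By Lemma 5.3, there is a spanning frequent query with at most $k$ atoms if and only if there is a common supersequence of length at most $\ell$. Being spanning is invariant under equivalence. If no such query exists, Lemma 5.2 bounds the output by $O(\ell^2)$ queries. □

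If equivalent queries may be repeated, depth-first search lists the frequent paths with polynomial delay. For paths, the hardness thus arises from the demand for an output without repetitions, although every single equivalence test is easy.

### 5.3 Plural joins and two-way predicates

Let $\tau$ be a plural type. Take a shortest path of modes $\mu_1\to\dots\to\mu_h$ such that $\mu_1$ has a repeatable shape and $\mu_h$ has an output of type $\tau$. Then $\mu_2,\dots,\mu_h$ have exclusive shapes.

Choose new predicates of these $h$ shapes. A *stalk* is a chain of $h$ atoms with these predicates and modes, connected at fixed positions. Its other inputs are fixed variables of $Q_0$. Its *tip* is a fixed output of type $\tau$ of the last atom. Since the first predicate is repeatable, a query can contain as many stalks as the limits allow. Other choices of new predicates give stalks of other *kinds*.

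**Proof of Theorem 3.2** Membership in NP is clear, and Section 4.1 covers the polynomial case. Let $\mu$ have inputs $i$ and $j$ of plural type.

Encode a directed graph by adding to $Q_0$ a stalk of one kind for each vertex, and a stalk of another kind for each arc. Their tips have the types of $i$ and $j$, respectively. Two new predicates, used in mode $\mu$, join the tip of each arc to the tips of its tail and its head.

Subsumption between such queries coincides with homomorphism between the graphs. A symmetric graph $G$ is 3-colourable if and only if the disjoint union of $G$ and $K_3$ is homomorphically equivalent to $K_3$. □

**Theorem 5.3** *If* (PJ) *or* (TW) *holds, so do the lower bounds in case 3 of Theorem 3.1. The set of predicates can be fixed.*

**Proof** Supersequences can be padded. It therefore suffices to decide, for each split $\ell=\alpha+\beta$, whether there is a *solution*, meaning a common supersequence with $\alpha$ letters 1 and $\beta$ letters 3.

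*Encoding.* We turn a layered graph $H$ into a set of atoms $Q(H)\supseteq Q_0$. It uses new predicates $E_1,\dots,E_4$ of the shape that witnesses the condition. Let $i$ and $j$ be the two positions of plural type. Each vertex is represented by a variable. An edge between levels $l-1$ and $l$ becomes an $E_l$-atom, with its endpoint of even level at $i$ and its endpoint of odd level at $j$.

If (PJ) holds, the vertices are represented by tips of stalks, with one kind for each level. The $E_l$-atoms use the mode witnessing (PJ). Their other inputs are fixed variables of $Q_0$.

If (PJ) fails, then (TW) provides two modes. In one, $i$ is the only input of plural type, and in the other, $j$ is. The positions of non-plural type are inputs in both. Here we encode only trees with a single vertex on level 0, and represent this vertex by a variable of $Q_0$. Positions of non-plural type hold fixed variables of $Q_0$. The remaining positions other than $i$ and $j$ hold new variables. Listing the edges outwards from level 0 gives a derivation, in which the direction of traversal determines the mode.

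*The instance.* The limits are the mode counts of $Q(P(w))$ for a word $w$ with $\alpha$ letters 1 and $\beta$ letters 3. They do not depend on the order of the letters. In total they allow $1$, $2\alpha+1$, $2\beta+1$ and $1$ atoms of $E_1,\dots,E_4$.

The database consists of disjoint copies of the sets $Q(T(u^a))$, with variables turned into values. The keys are the $t$ copies of $X$, and the threshold is $t$. Queries are connected to $X$, so $Q$ is frequent exactly when $Q\succeq Q(T(u^a))$ for all $a$.

*The frequent queries.* Assign sorts to the variables of $Q(T(u^1))$. Each variable of $Q_0$, including $X$, has its own sort. The other variables representing vertices are sorted by level. All remaining variables are sorted by the predicate and position that introduce them. Each position of each predicate then carries a single sort, and a frequent query $Q$ inherits these sorts through its substitution.

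The predicates of $Q_0$ have limit one, and no other mode with a positive limit introduces a variable of a sort of $Q_0$. Hence $Q$ consists of a subquery of $Q_0$ together with:

- under (PJ), stalks, initial parts of stalks, and $E_l$-atoms joining tips on the proper levels. Stalks cannot branch, since their later predicates are exclusive;
- otherwise, a possibly empty layered tree of $E_l$-atoms, whose only vertex on level 0 is the chosen variable of $Q_0$.

In either case $Q$ determines a layered graph $H(Q)$ with at most $2\ell+4$ edges. Under (PJ), its vertices are the complete stalks. A subsumption between such queries induces a homomorphism between their graphs.

Conversely, let two frequent queries use the same predicates. Then a homomorphism between their graphs extends to a subsumption. Map the part in $Q_0$ identically, and map complete stalks and $E_l$-atoms along the homomorphism. Map each incomplete stalk into a longest, possibly incomplete, stalk of its kind in the other query. That stalk is long enough because the same predicates occur.

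Thus the class of $Q$ is determined by its set of predicates and the class of $H(Q)$.

*Conclusion.* If $w$ is a solution, then $Q(P(w))$ is frequent by Lemma 5.3. Its representative in the output has a spanning graph.

Conversely, suppose that a frequent query has a spanning graph. This graph contains some $P(w)$. By the limits, $w$ has at most $\alpha$ letters 1 and at most $\beta$ letters 3. By Lemma 5.3 it is a common supersequence, and it can be padded to a solution.

So the output reveals the answer. If there is no solution, no frequent query has a spanning graph. The number of predicates is constant, so Lemma 5.2 bounds the output by $O(\ell^2)$ queries. □

Corollary 4.1 and Theorems 5.1 to 5.3 complete the proof of Theorem 3.1.

## 6 Conclusions and further work

We classified frequent query discovery, and the equivalence test, for all schemes as defined in Sections 2 and 3. The classification shows how far the restrictions of FARMER can be relaxed. Repetition and additional modes preserve the polynomial or quasi-polynomial bound as long as they create none of the conditions (RJ), (PJ) and (TW), and no first join. The cost of θ-subsumption explains only part of the boundary: recursive joins and two-way predicates make mining hard even where the equivalence test is polynomial.

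The classification concerns shapes. Its upper bounds apply to every individual bias, but a bias with few predicates can be easier than its scheme, and a classification for fixed lists of predicates remains open. We also did not treat function symbols, positions that hold a constant in one mode and a variable in another, or background knowledge given by rules.

## References

[Agrawal *et al.*, 1996] R. Agrawal, H. Mannila, R. Srikant, H. Toivonen, and A. I. Verkamo. Fast discovery of association rules. In *Advances in Knowledge Discovery and Data Mining*, pages 307–328. AAAI/MIT Press, 1996.

[Chandra and Merlin, 1977] A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. In *Proceedings of STOC*, pages 77–90, 1977.

[Dechter, 1990] R. Dechter. Enhancement schemes for constraint processing: backjumping, learning, and cutset decomposition. *Artificial Intelligence*, 41:273–312, 1990.

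[Dehaspe and De Raedt, 1997] L. Dehaspe and L. De Raedt. Mining association rules in multiple relations. In *Proceedings of ILP*, pages 125–132, 1997.

[Dries and Nijssen, 2012] A. Dries and S. Nijssen. Mining patterns in networks using homomorphism. In *Proceedings of SDM*, 2012. arXiv:1110.3225.

[Garey *et al.*, 1976] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

[Goethals and Van den Bussche, 2002] B. Goethals and J. Van den Bussche. Relational association rules: getting WARMeR. In *Pattern Detection and Discovery*, 2002. arXiv:cs/0206023.

[Horváth and Ramon, 2010] T. Horváth and J. Ramon. Efficient frequent connected subgraph mining in graphs of bounded tree-width. *Theoretical Computer Science*, 411:2784–2797, 2010.

[Johnson *et al.*, 1988] D. S. Johnson, M. Yannakakis, and C. H. Papadimitriou. On generating all maximal independent sets. *Information Processing Letters*, 27:119–123, 1988.

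[Karthik *et al.*, 2024] Karthik C. S., D. Marx, M. Pilipczuk, and U. Souza. Conditional lower bounds for sparse parameterized 2-CSP: a streamlined proof. In *Proceedings of SOSA*, 2024. arXiv:2311.05913.

[Kimelfeld and Kolaitis, 2013] B. Kimelfeld and P. G. Kolaitis. The complexity of mining maximal frequent subgraphs. In *Proceedings of PODS*, 2013.

[Lawler *et al.*, 1980] E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing*, 9:558–565, 1980.

[Marx, 2010] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[Nešetřil and Zhu, 1996] J. Nešetřil and X. Zhu. Path homomorphisms. *Mathematical Proceedings of the Cambridge Philosophical Society*, 120:207–220, 1996.

[Nijssen and Kok, 2001] S. Nijssen and J. Kok. Faster association rules for multiple relations. In *Proceedings of IJCAI*, pages 891–896, 2001.

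[Plotkin, 1970] G. D. Plotkin. A note on inductive generalization. In *Machine Intelligence 5*, pages 153–163. Edinburgh University Press, 1970.

[Räihä and Ukkonen, 1981] K.-J. Räihä and E. Ukkonen. The shortest common supersequence problem over binary alphabet is NP-complete. *Theoretical Computer Science*, 16:187–198, 1981.

[Ramon *et al.*, 2011] J. Ramon, S. Roy, and J. Daenen. Efficient homomorphism-free enumeration of conjunctive queries. In *Preliminary Papers of ILP*, 2011.

[Yannakakis, 1981] M. Yannakakis. Algorithms for acyclic database schemes. In *Proceedings of VLDB*, pages 82–94, 1981.
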